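# Tight Rates for SPFL: Client Drift Is Set by the Non-Quadratic Part of the Global Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with Sequential updates and Parallel aggregation (SPFL) sends $M$ copies of a model around a ring of $M$ clients and then averages them. The existing analysis gains a factor $M$ over a single sequential chain in the leading noise term only. We prove a stronger theorem for the same algorithm under the same assumptions. In the convex cases it admits learning rates of order $M$ times larger. In the heterogeneity term, it replaces the smoothness constant $L$ by the smoothness $\Lambda\in[L/M,L]$ of the non-quadratic part of the *global* objective. Individual clients need not be quadratic or have similar Hessians. With smooth convex sample losses and $\Lambda=L/M$, SPFL thus attains with $R$ aggregations the bound that FedAvg attains with $MR$. A lower bound shows that our general convex rate for such losses is tight throughout the range of $\Lambda$. For non-convex objectives with a Lipschitz Hessian, the heterogeneity error at a given effective learning rate improves from order $1/M$ to $1/M^2$.

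## 1 Introduction

Federated Learning (FL) trains a shared model on data that stay with their owners. Parallel FL (PFL) averages models that have each seen one client [2]. Sequential FL (SFL) passes one model through all clients [9]. Both suffer from client drift when the data are heterogeneous.

Liang et al. [1] combine the two in SPFL, which starts one sequential chain at every client and averages the results. For convex objectives they prove the error bound

$$
O\Big(\frac{\mathcal A^2}{\tilde\eta R}+\frac{\tilde\eta\sigma^2}{M^2K}+\frac{L\tilde\eta^2(\zeta^2+\sigma^2/K)}{M}\Big),\qquad \tilde\eta\le\frac1{6L}. \tag{1}
$$

Here $\mathcal A$ is the initial distance, $\tilde\eta$ the effective learning rate and $K$ the number of local steps, while $\sigma$ and $\zeta$ measure noise and heterogeneity. (Their Theorem 1 prints $MK$ under $\zeta^2$. Their recursion (58) and Corollary 1 have $M$, which our lower bound confirms.)

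The first and last terms of (1) are those of a single chain, although SPFL runs $M$ chains. So we ask: **when does aggregation reduce the error caused by heterogeneity, and by how much?**

At every moment the chains occupy all clients exactly once. Hence any common linear response to the client gradients at the optimum cancels in their average. We subtract such a response, built from the quadratic part of the global objective, and analyze what remains. Our contributions are as follows.

- We prove convex and strongly convex bounds for $\tilde\eta$ up to order $M/L$, with $\Lambda$ in place of $L$ in the heterogeneity term. For small $\Lambda$ this also improves on the large-stepsize bound for random reshuffling [10], by up to a factor $M$ at a given learning rate.
- We prove a matching general convex lower bound for all $M,R\ge2$, all $K$ and all $\Lambda\in[L/M,L]$.
- We obtain corresponding non-convex bounds. For strongly convex objectives with a Lipschitz Hessian, they remove the last-iterate term $1/(MR^3)$, which a single constant-step chain cannot avoid [13, 14].

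## 2 Related Work

### 2.1 Parallel Federated Learning

The worst-case convex rate of FedAvg is known [3, 4, 5], and it improves when client Hessians are similar [6]. Sadchikov et al. [7] analyze Local SGD by splitting the objective into a quadratic and a smooth convex remainder. We borrow this decomposition. Yun, Rajput and Sra [8] give different machines cyclic shifts of one permutation, and exploit the resulting cancellation when synchronization is frequent. SPFL has the same structure but synchronizes once per pass.

### 2.2 Sequential Federated Learning

Li and Lyu [9] give upper bounds for SFL and matching convex lower bounds for small learning rates and many rounds. Random reshuffling (RR) is SFL with $K=1$ and $\sigma=0$. For RR, Liu [10] proves

$$O\big(\mathcal A^2/(\tilde\eta R)+\min\{1,L\tilde\eta\}\,\tilde\eta\zeta^2/M\big)$$

for $\tilde\eta\le M/(6L)$ and the average of all iterates. This is the closest result to ours, and our bound has this form when $\Lambda=L$ and $\sigma=0$. Last iterates at large stepsizes are studied in [11, 12]. For strongly convex objectives with a Lipschitz Hessian, the constant-step last-iterate rate of RR is $\tilde\Theta((MR)^{-2}+M^{-1}R^{-3})$ [13, 14].

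Our proofs adapt several known ideas:

- The correcting sequence is a damped version of the virtual sequence of [15, 10].
- The swap coupling follows [16, 10].
- Lemma 2 is a permutation version of the second-moment argument of [17, 18].
- Lemma 9 uses the suffix recursion of [19], with a multiplicative slack as in [20].
- The lower bound uses piecewise quadratics as in [21, 4, 9] and rank-one quadratics as in [5].

## 3 Method

We first state the setting and the algorithm, and then give the upper and lower bounds. We write $a\lesssim b$ for $a\le Cb$, where $C$ denotes an absolute constant that may change between lines.

### 3.1 Preliminaries

We minimize $F=\frac1M\sum_mF_m$ on $\mathbb R^d$, with $M\ge2$ and $F^*=\inf F>-\infty$. The assumptions are taken from [1].

**Assumption 1.** Each $F_m$ is $L$-smooth. A stochastic gradient is $\nabla F_m(x)+e_m(x;\xi)$, where $\mathbb E e_m=0$ and $\mathbb E\|e_m\|^2\le\sigma^2$.

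**Assumption 2 (convex cases).** Each $F_m$ is $\mu$-strongly convex with $\mu\ge0$. The function $F$ has a minimizer $w^*$, and $\frac1M\sum_m\|\nabla F_m(w^*)\|^2\le\zeta^2$.

**Assumption 3 (non-convex case).** For all $x$, $\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2$.

We use two further parameters. Neither restricts the problem class.

**Non-quadratic smoothness.** In the convex cases, $\Lambda\in[L/M,L]$ is any number such that $F=q+h$, with $q$ a convex quadratic and $h$ convex and $\Lambda$-smooth. In the non-convex case we drop both convexity requirements and take $\Lambda\in[L/\sqrt M,L]$. The value $\Lambda=L$ is always valid. For least squares, the lower endpoint is valid.

**Noise irregularity.** In the convex cases, $\tau\ge0$ is any number such that, for all $m,x,y$,

$$
\mathbb E\|e_m(x;\xi)-e_m(y;\xi)\|^2\le\tau^2+L\langle\nabla F_m(x)-\nabla F_m(y),x-y\rangle. \tag{2}
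$$

In the non-convex case the last term is $L^2\|x-y\|^2$. The value $\tau=2\sigma$ is always valid. The value $\tau=0$ is valid for additive noise. It is also valid for gradients of $L$-smooth sample losses, provided these are convex in the convex cases.

### 3.2 Sequential updates with Parallel aggregation

In round $r=0,\dots,R-1$, draw a fresh uniform permutation $\pi$ of $\mathbb Z_M$, as in the analysis of [1]. Chain $n\in\mathbb Z_M$ starts at $X^n_0=w^{(r)}$. In stage $s=0,\dots,M-1$, client $\pi(n+s)$ takes $K$ stochastic gradient steps of size $\eta$ from $X_s^n$, producing $X^n_{s+1}$. All samples are independent. With $\bar X_s=\frac1M\sum_nX^n_s$, the server sets $w^{(r+1)}=\bar X_M$.

Let $R\ge2$ and $r_0=\lfloor R/2\rfloor$. We consider two outputs, both averaged over rounds $r_0,\dots,R-1$:

- $\bar w$ is the average of the server models $w^{(r+1)}$.
- $\hat w$ is the average of $\bar X_0,\dots,\bar X_{M-1}$. Each client can sum the models it receives and upload this sum once, at the end.

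### 3.3 Convergence analysis of SPFL

Put $\tilde\eta=MK\eta$, $\nu^2=\zeta^2+\sigma^2/K$, $\mathcal A=\|w^{(0)}-w^*\|$, $\mathcal B=F(w^{(0)})-F^*$, $\ell=\log(e+L\tilde\eta)$ and

$$
\mathcal E=\frac{\tilde\eta\sigma^2}{M^2K}+\min\{1,\Lambda\tilde\eta\}\frac{\tilde\eta\nu^2}{M}+\frac{L\tilde\eta^2\tau^2}{MK}.
$$

**Theorem 1.** *There is an absolute constant $c>0$ such that SPFL satisfies the following bounds.*

***Strongly convex:*** *Under Assumptions 1 and 2 with $\mu>0$, for every $\tilde\eta\le cM/L$,*

$$
\mathbb EF(\hat w)-F^*\lesssim\frac{\mathcal A^2}{\tilde\eta R}e^{-c\mu\tilde\eta R}+\mathcal E, \tag{3}
$$

*and $\mathbb E\|w^{(R)}-w^*\|^2\lesssim\mathcal A^2e^{-c\mu\tilde\eta R}+(\tilde\eta+1/\mu)\mathcal E$.*

***General convex:*** *Under Assumptions 1 and 2, for every $\tilde\eta\le cM/L$,*

$$
\mathbb EF(\hat w)-F^*\lesssim\frac{\mathcal A^2}{\tilde\eta R}+\mathcal E. \tag{4}
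$$

*If $\tilde\eta\ell\le cM/L$, then (3) and (4) also hold for $\bar w$, with an extra factor $\ell^3$.*

***Non-convex:*** *Under Assumptions 1 and 3, for every $\tilde\eta\le c/(L+\beta\Lambda/\sqrt M)$,*

$$
\min_{r<R}\mathbb E\|\nabla F(w^{(r)})\|^2\lesssim\frac{\mathcal B}{\tilde\eta R}+\mathcal E',\qquad
\mathcal E'=\frac{L\tilde\eta\sigma^2}{M^2K}+\frac{\Lambda^2\tilde\eta^2\nu^2}{M}+\frac{L^2\tilde\eta^2\tau^2}{MK}. \tag{5}
$$

*If also $\nabla^2F$ is $Q$-Lipschitz, $\mathbb E\|e_m\|^4\le\sigma^4$ and $\tilde\eta\le c/(L+\beta L/\sqrt M)$, then the middle term of $\mathcal E'$ may be replaced by*

$$
\frac{L^2\tilde\eta^2\nu^2+Q^2\tilde\eta^4\nu^4}{M^2}. \tag{6}
$$

In the range of (1) we have $\ell\le2$. So $\Lambda=L$ and $\tau=2\sigma$ recover the rates of [1] for an average of server models, up to constants. Even with these default values, the larger learning rate reduces the tuned convex optimization term by a factor $M$. Table 1 compares the tuned rates from Corollary 1 in Appendix A.

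**Table 1.** General convex bounds for smooth convex sample losses, with constants omitted.

| Method | Optimization | Noise | Drift |
|---|---|---|---|
| PFL [3] | $\frac{L\mathcal A^2}{R}$ | $\frac{\sigma\mathcal A}{\sqrt{MKR}}$ | $\big(\frac{L\nu^2\mathcal A^4}{R^2}\big)^{1/3}$ |
| SFL [9] | $\frac{L\mathcal A^2}{R}$ | $\frac{\sigma\mathcal A}{\sqrt{MKR}}$ | $\big(\frac{L\nu^2\mathcal A^4}{MR^2}\big)^{1/3}$ |
| RR [10] | $\frac{L\mathcal A^2}{MR}$ | not covered | $\min\big\{\frac{\zeta\mathcal A}{\sqrt{MR}},\big(\frac{L\zeta^2\mathcal A^4}{MR^2}\big)^{1/3}\big\}$ |
| SPFL [1] | $\frac{L\mathcal A^2}{R}$ | $\frac{\sigma\mathcal A}{M\sqrt{KR}}$ | $\big(\frac{L\nu^2\mathcal A^4}{MR^2}\big)^{1/3}$ |
| **SPFL, this paper** | $\frac{L\mathcal A^2}{MR}$ | $\frac{\sigma\mathcal A}{M\sqrt{KR}}$ | $\min\big\{\frac{\nu\mathcal A}{\sqrt{MR}},\big(\frac{\Lambda\nu^2\mathcal A^4}{MR^2}\big)^{1/3}\big\}$ |

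### 3.4 Lower bound

**Theorem 2.** *Let $0<\eta\le1/L$ and $\Lambda\in[L/M,L]$. Let the output be any fixed convex combination of the $\bar X_s$, $0\le s\le M$, from rounds $r_0,\dots,R-1$. Consider convex instances with parameters $L,\Lambda,\sigma,\zeta$, with $\tau=0$ and with initial distance at most $\mathcal A$. If $\Lambda\tilde\eta R\ge1$, some instance has expected suboptimality*

$$
\gtrsim\frac{L\mathcal A^2}{MR}+\frac{\mathcal A^2}{\tilde\eta R}+\mathcal E .
$$

*If $\Lambda\tilde\eta R<1$, some instance has expected suboptimality $\gtrsim\Lambda\mathcal A^2$.*

In particular, when $\Lambda=L$, aggregation does not improve on the single-chain heterogeneity bound of [10]. The dependence on $\Lambda$ is therefore necessary.

## 4 Communication cost analysis

One SPFL round uses $M^2K$ stochastic gradients and $O(M^2)$ messages, as do $M$ rounds of FedAvg. Only $2M$ of these messages involve the server. For $\Lambda=L/M$, the last row of Table 1 is at most the first row with $R$ replaced by $MR$. SPFL then meets the FedAvg bound with the same computation and $M$ times less server traffic. For $\Lambda=L$, Theorem 2 shows that its drift term can exceed that bound by a factor of order $M^{1/3}$.

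## 5 Conclusion

We determined the constant-step convex rate of SPFL for smooth convex sample losses. Its drift depends on the non-quadratic part of the global objective, and the gain over the single-chain bound at a given learning rate ranges from a constant to a factor $M$. The same cancellation improves the strongly convex and non-convex guarantees.

# Appendix

## A Corollary 1

**Corollary 1.** *A suitable constant learning rate gives the following bounds in Theorem 1.*

***Strongly convex*** *(for $MR\ge L/\mu$):*

$$
\tilde O\Big(\mu\mathcal A^2e^{-c^2\mu MR/L}+\frac{\sigma^2}{\mu M^2KR}+\min\Big\{1,\frac{\Lambda}{\mu R}\Big\}\frac{\nu^2}{\mu MR}+\frac{L\tau^2}{\mu^2MKR^2}\Big).
$$

***General convex:***

$$
O\Big(\frac{L\mathcal A^2}{MR}+\frac{\sigma\mathcal A}{M\sqrt{KR}}+\min\Big\{\frac{\nu\mathcal A}{\sqrt{MR}},\Big(\frac{\Lambda\nu^2\mathcal A^4}{MR^2}\Big)^{1/3}\Big\}+\Big(\frac{L\tau^2\mathcal A^4}{MKR^2}\Big)^{1/3}\Big).
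$$

*For $\tau=0$, this rate is optimal over the learning rates and outputs of Theorem 2 whenever it is at most $\Lambda\mathcal A^2$.*

***Non-convex:***

$$
O\Big(\frac{(L+\beta\Lambda/\sqrt M)\mathcal B}{R}+\frac{\sigma\sqrt{L\mathcal B}}{M\sqrt{KR}}+\Big(\frac{(\Lambda^2\nu^2+L^2\tau^2/K)\mathcal B^2}{MR^2}\Big)^{1/3}\Big).
$$

*Proof.* In the first case, take the smaller of $cM/L$ and a logarithmic multiple of $1/(\mu R)$. In the others, each branch of the bound has the form $a/\tilde\eta+b_1\tilde\eta+b_2\tilde\eta^2$. Take the smallest of $(a/b_1)^{1/2}$, $(a/b_2)^{1/3}$ and the largest admissible rate. Conversely, this expression is $\gtrsim(ab_1)^{1/2}+(a^2b_2)^{1/3}$ for every $\tilde\eta>0$, so Theorem 2 gives optimality. ∎

## B Technical Lemmas

### B.1 Basic Identities and Inequalities

Write $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$, $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$ and $\|x\|_H^2=\langle x,Hx\rangle$. A convex $L$-smooth function $f$, with Bregman divergence $D_f$, satisfies the standard inequalities

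$$
\|\nabla f(a)-\nabla f(b)\|^2\le\min\{2LD_f(a,b),\ L\langle\nabla f(a)-\nabla f(b),a-b\rangle\}, \tag{7}
$$

$$
\langle\nabla f(x),a-b\rangle\ge f(a)-f(b)-\tfrac L2\|x-a\|^2. \tag{8}
$$

Applying (7) between each of $a,b$ and their midpoint gives

$$
\|\nabla f(a)-\nabla f(b)\|^2\le4L\big(f(a)+f(b)-2f(\tfrac{a+b}2)\big). \tag{9}
$$

If $f\ge0$, then $\|\nabla f\|^2\le2Lf$. Hence, for $0<\alpha\le1$,

$$
f(a+u)\le(1+\alpha)f(a)+L\|u\|^2/\alpha. \tag{10}
$$

### B.2 Random permutations

**Lemma 1.** *Let $\sum_mg_m=0$, and let $B_0,\dots,B_{M-1}$ be fixed matrices with mean $\bar B$. Then*

$$
\mathbb E\Big\|\sum_jB_jg_{\pi(j)}\Big\|^2=\frac M{M-1}\sum_j\mathbb E\|(B_j-\bar B)g_{\pi(j)}\|^2\le2\sum_j\mathbb E\|B_jg_{\pi(j)}\|^2 .
$$

*The outer inequality also holds for $g_{\pi(j)}+\varepsilon_j$ if the $\varepsilon_j$ are martingale differences given $\pi$. Moreover, $\mathbb E\|\sum_{j<s}g_{\pi(j)}\|^4\le4(\sum_m\|g_m\|^2)^2$.*

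*Proof.* The second-moment claims follow by expansion, since $\mathbb Eg_{\pi(i)}g_{\pi(j)}^\top=-\frac1{M-1}\mathbb Eg_{\pi(j)}g_{\pi(j)}^\top$ for $i\ne j$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement ([22, Theorem 4], whose proof applies to vectors). So the fourth moment is at most $3s^2(\mathbb E\|g\|^2)^2+s\,\mathbb E\|g\|^4$ for a uniform element $g$. Now use $s\le M$ and $\mathbb E\|g\|^4\le M(\mathbb E\|g\|^2)^2$. ∎

Below, $(p\,i)$ denotes a transposition, or the identity if $p=i$.

**Lemma 2.** *Let $\emptyset\ne P\subseteq\mathbb Z_M$, and let vectors $N_p(\pi,m)$ satisfy $\sum_mN_p(\pi,m)=0$ for all $p\in P$ and all $\pi$. Let $\pi$, $p,p'\in P$ and $i,i',m\in\mathbb Z_M$ be independent and uniform. Define*

$$\delta(\pi)=\mathbb E_{p,i}\,N_p(\pi\circ(p\,i),\pi(p)).$$

*Then $\mathbb E\delta=0$ and*

$$
\mathbb E\|\delta\|^2\le\frac8{|P|}\mathbb E\|N_p(\pi,m)\|^2+\mathbb E\|N_p(\pi\circ(p'\,i'),m)-N_p(\pi,m)\|^2 .
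$$

*Proof.* The triple $(p,\pi\circ(p\,i),\pi(p))$ has the law of $(p,\pi,m)$, so $\mathbb E\delta=0$.

Let $A=N_p(\pi\circ(p\,i),\pi(p))$, and define $B$ in the same way from $p',i'$. Then $\mathbb E\|\delta\|^2=\mathbb E\langle A,B\rangle$. Let $O$ be the event that $\{p,i\}$ meets $\{p',i'\}$. Its probability given either pair is at most $4/|P|$.

The permutation $\rho=\pi\circ(p\,i)\circ(p'\,i')$ is uniform and independent of the indices. Put

$$
\begin{aligned}
a&=N_p(\rho,\rho(i)),& a'&=N_p(\rho\circ(p'\,i'),\rho(i)),\\
b&=N_{p'}(\rho,\rho(i')),& b'&=N_{p'}(\rho\circ(p\,i),\rho(i')).
\end{aligned}
$$

Outside $O$ the transpositions commute, so $A=a'$ and $B=b'$.

Each $U\in\{A,B,a',b'\}$ satisfies $\mathbb E[1_O\|U\|^2]\le\frac4{|P|}\mathbb E\|N_p(\pi,m)\|^2$. For $A$, condition on $(\pi,p,i)$. For $a'$, first replace $(\rho,i)$ by $(\rho\circ(p'\,i'),(p'\,i')(i))$, which preserves both the joint law and $O$. The other two cases are symmetric. Therefore

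$$
\mathbb E\langle A,B\rangle\le\mathbb E\langle a',b'\rangle+\tfrac8{|P|}\mathbb E\|N_p(\pi,m)\|^2 .
$$

Averaging over $i'$ gives $\mathbb E\langle a,b\rangle=\mathbb E\langle a,b'\rangle=0$. Averaging over $i$ gives $\mathbb E\langle a',b\rangle=0$. Thus $\mathbb E\langle a',b'\rangle=\mathbb E\langle a'-a,b'-b\rangle\le\mathbb E\|a'-a\|^2$, which is the second term of the claim. ∎

## C Proofs of Theorem 1

Let $\gamma=K\eta=\tilde\eta/M$ and $\Theta=\eta^2MK\tau^2$. We condition on the starting point $w$ of a round and call its result $w^+$.

We attach $K$ samples to each chain–client pair, independently of $\pi$. These samples stay fixed when we change $\pi$. All chains have the same law, and they are independent given $\pi$. Quantities without a chain index refer to chain $0$, whose local iterates in stage $s$ are $x_{s,0},\dots,x_{s,K}$. Let $\varepsilon_s$ be the mean of the $K$ noise vectors in that stage.

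### C.1 Strongly Convex Case

Lemmas 3–9 use only convexity. Throughout, $\gamma L\le c$ with $c$ sufficiently small.

Translate so that $w^*=0$ and $F^*=0$. By moving affine terms from $q$ to $h$, we may assume

$$q(x)=\tfrac12\|x\|_H^2,\qquad 0\preceq H\preceq LI,\qquad 0\le h(x)\le\tfrac\Lambda2\|x\|^2.$$

Put $g_m=\nabla F_m(0)$ and $\psi_m(x)=D_{F_m}(x,0)$. Then $\sum_mg_m=0$ and $F=\frac1M\sum_m\psi_m$. A stage is

$$
X_{s+1}=X_s-\gamma(b_s+G_s),\qquad b_s=g_{\pi(s)}+\varepsilon_s,\qquad G_s=\frac1K\sum_{k<K}\nabla\psi_{\pi(s)}(x_{s,k}),
$$

where $\mathbb E\|b_s\|^2\le\nu^2$. Since $\Lambda\ge L/M$ and $\gamma L\le1$,

$$
\mathcal E=\frac{\gamma\sigma^2}{MK}+\min\{1,\Lambda\gamma M\}\gamma\nu^2+L\Theta\ \ge\ L\gamma^2\nu^2+L\Theta. \tag{11}
$$

We split $X_s=Y_s+Z_s$, with $Z_0=0$, as follows.

- **Case I** ($\Lambda\tilde\eta\le1$). Set $Z_{s+1}=(I-\gamma H)Z_s-\gamma b_s$. Then $Y_{s+1}=Y_s-\gamma(G_s-HZ_s)$.
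- **Case II** ($\Lambda\tilde\eta>1$). Set $Z_s=0$. Here $\gamma\nu^2\le\mathcal E$.

Define

$$
\Phi_s=\mathbb E[q(Y_s)+h(X_s)],\qquad\Phi=\frac1M\sum_{s<M}\Phi_s,\qquad a_s=\mathbb E\|Z_s\|_H^2 .
$$

#### C.1.1 Bounding the client drift

**Lemma 3.** *For $s\le M$ we have $\mathbb EZ_s=0$ and $\Lambda\mathbb E\|Z_s\|^2\le2\min\{\mathcal E,\gamma\nu^2\}$. Also*

$$
\sum_{s<M}a_s\le2M\gamma\nu^2,\qquad\sum_{s<M}\frac{a_s}{\sqrt{M-s}}\le8\sqrt M\gamma\nu^2,\qquad a_s\le4\ell\gamma\nu^2 .
$$

*The chain average $\bar Z_s$ satisfies $\mathbb E\|\bar Z_M\|^2\lesssim\tilde\eta\mathcal E$, $\frac1M\sum_{s<M}\mathbb E\|\bar Z_s\|_H^2\lesssim\mathcal E$ and $\mathbb E\|\bar Z_M\|_H^2\lesssim\ell\mathcal E$.*

*Proof.* Only Case I needs proof. There $Z_s=-\gamma\sum_{j<s}(I-\gamma H)^{s-1-j}b_j$. Lemma 1 gives $\mathbb E\|Z_s\|^2\le2\gamma^2M\nu^2$ and

$$a_s\le2\sum_{j<s}\omega_{j,s},\qquad \omega_{j,s}=\gamma^2\mathbb E\|(I-\gamma H)^{s-1-j}b_j\|_H^2.$$

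Diagonalizing $H$ shows that $\omega_{j,s}$ is nonincreasing in $s$ and that

$$
\sum_{t\ge0}\gamma H(I-\gamma H)^{2t}\preceq I. \tag{12}
$$

Hence $\sum_{s>j}\omega_{j,s}\le\gamma\nu^2$, which bounds the first sum. For $j\le M-2$, Chebyshev's sum inequality gives

$$\sum_{j<s<M}\frac{\omega_{j,s}}{\sqrt{M-s}}\le\frac{2\gamma\nu^2}{\sqrt{M-1-j}},$$

which bounds the second. Next, $\omega_{j,s}\le\gamma\nu^2\min\{\gamma L,1/(s-j)\}$, and these minima sum over $j$ to at most $2\ell$.

Finally, the chains occupy every client once in each stage, so the $g_m$ cancel in $\bar Z_s$. Its inputs are the martingale differences $\bar\varepsilon_s$, with $\mathbb E\|\bar\varepsilon_s\|^2\le\sigma^2/(MK)$. The same estimates apply with this quantity in place of $\nu^2$. ∎

Let

$$
d_s=\max_{k\le K}\mathbb E\|x_{s,k}-X_s\|^2,\qquad S^2=4\gamma^2\nu^2+\frac4M\sum_{s<M}d_s+2\Theta,\qquad\Gamma=\mathcal E+LS^2 .
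$$

**Lemma 4.** *Let $s\le p<M$, let $i$ be uniform on $\mathbb Z_M$, and let primes denote values at $\pi\circ(p\,i)$. Then $\|X_s-X_s'\|_2\le S$ and $\|Z_s-Z'_s\|_2\le S$. The number $\iota_s=\mathbb E\|Z_s-Z_s'\|_H^2$ does not depend on $p$, and $\sum_{s<M}\iota_s\le S^2/\gamma$.*

*Proof.* If $i\ge s$, nothing changes before stage $s$. If $i<s$, client $\pi(i)$ is replaced by a uniform client outside the first $s$ positions. So the joint law does not depend on $p$, and we may take $p=M-1$.

Fix $i<s$. Then $\mathbb E\|X_{i+1}-X'_{i+1}\|^2\le4d_i$ and $\mathbb E\|b_i-b_i'\|^2\le4\nu^2$. In each step of stages $i+1,\dots,s-1$, both runs use the same client $m$ and the same fresh sample. For current points $x,x'$, inequalities (2) and (7) with $\eta L\le1/3$ give, conditionally on the past,

$$
\mathbb E\|x_+-x'_+\|^2+\eta^2\mathbb E\|e-e'\|^2\le\|x-x'\|^2-\eta\langle\nabla F_m(x)-\nabla F_m(x'),x-x'\rangle+2\eta^2\tau^2. \tag{13}
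$$

The inner product is nonnegative, so summing yields

$$
\mathbb E\|X_s-X'_s\|^2+\gamma^2\sum_{i<j<s}\mathbb E\|b_j-b_j'\|^2\le4d_i+2\Theta .
$$

For $i<j<s$, the vectors $b_j-b'_j$ are martingale differences. In Case I the terms of

$$Z_s-Z'_s=-\gamma\sum_{i\le j<s}(I-\gamma H)^{s-1-j}(b_j-b'_j)$$

are therefore orthogonal in mean square, also for $\|\cdot\|_H$. Use $\|I-\gamma H\|\le1$ and (12), and average over $i$. ∎

We will repeatedly use the following fact. If $\pi'=\pi\circ(s\,i)$ with $i$ uniform, then

$$
\pi(s)\text{ is uniform and independent of }\pi'\text{ and the samples.} \tag{14}
$$

Indeed, $\pi(s)=\pi'(i)$, and $\pi'$ is uniform and independent of $i$.

**Lemma 5.** *We have $\Gamma\lesssim\mathcal E+(\gamma L)^2\Phi$ and*

$$Ld_s+\gamma^{-1}\mathbb E\|Y_{s+1}-Y_s\|^2\lesssim\Gamma+\gamma L(\Phi_s+a_s).$$

*Proof.* Let $t_s=\frac1K\sum_{k<K}\mathbb E\|\nabla\psi_{\pi(s)}(x_{s,k})\|^2$. The update gives $d_s\le2\gamma^2(\nu^2+t_s)$. Compare $x_{s,k}$ with $X'_s$, using (7), (14) and Lemma 4:

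$$t_s\le6L\,\mathbb EF(X_s)+3L^2(d_s+S^2).$$

Also $\mathbb EF(X_s)\le2\Phi_s+a_s$. For small $c$, it follows that

$$
t_s\lesssim L(\Phi_s+a_s)+L^2S^2,\qquad d_s\lesssim\gamma^2\nu^2+\gamma^2L(\Phi_s+a_s)+\gamma^2L^2S^2 .
$$

Average over $s$, apply Lemma 3, and absorb the last term into $S^2$. This gives $S^2\lesssim\gamma^2\nu^2+\Theta+\gamma^2L\Phi$. Both claims now follow from (11), together with $\mathbb E\|G_s\|^2\le t_s$, $\mathbb E\|HZ_s\|^2\le La_s$ and, in Case II, $\gamma\nu^2\le\mathcal E$. ∎

Define $N^s(\pi,m)=\nabla\psi_m(Z_s)-\nabla F(Z_s)$ in Case I and $N^s(\pi,m)=g_m$ in Case II. Let $\delta_s$ be the vector of Lemma 2 for $P=\{s,\dots,M-1\}$ and $N_p=N^s$, with the samples held fixed. Put $\Delta_j=\gamma\sum_{s=j}^{M-1}\|\delta_s\|_2$.

**Lemma 6.** *We have $\Delta_0^2\lesssim\tilde\eta\Gamma$ and $\Delta_j^2\lesssim\gamma(M-j)\ell\,\Gamma$.*

*Proof.* In Case II, Lemma 2 gives $\|\delta_s\|_2^2\le8\zeta^2/(M-s)$. Hence $\Delta_j^2\le32\gamma^2\zeta^2(M-j)\le32\gamma(M-j)\mathcal E$.

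In Case I, centering over $m$ does not increase second moments. So Lemmas 2–4 and (7) give

$$
\|\delta_s\|_2^2\le\frac{16L\,\mathbb EF(Z_s)}{M-s}+L\,\mathbb E\langle\nabla F(Z_s)-\nabla F(Z'_s),Z_s-Z'_s\rangle
\le\frac{8L(a_s+2\gamma\nu^2)}{M-s}+L(\iota_s+\Lambda S^2).
$$

The second terms sum over $s$ to at most $2\Gamma/\gamma$. By Cauchy–Schwarz, they contribute $O(\gamma(M-j)\Gamma)$ to $\Delta_j^2$.

The first terms contribute $O(\gamma(M-j)\ell L\gamma^2\nu^2)$, by the pointwise bound on $a_s$. For $j=0$ we avoid the factor $\ell$ by using

$$
\Big(\sum_{s<M}\sqrt{\frac{a_s}{M-s}}\Big)^2\le\sum_{s<M}\frac1{\sqrt{M-s}}\ \sum_{s<M}\frac{a_s}{\sqrt{M-s}}\le16M\gamma\nu^2 .
$$

Now apply (11). ∎

#### C.1.2 Finding the recursion

**Lemma 7.** *Let $s<M$ and $\gamma L\le\alpha\le1$. Let either $V$ be deterministic and $\Psi=F(V)$, or $V=Y_j$ and $\Psi=\Phi_j$ for some $j\le s$. Then*

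$$
\begin{aligned}
\mathbb E\|Y_{s+1}-V\|^2\le{}&\mathbb E\|Y_s-V\|^2-2\gamma(\Phi_s-\Psi)-2\gamma\mathbb E\langle\delta_s,Y_s-V\rangle\\
&+C\gamma\big[\alpha(\Phi_s+\Psi)+\Gamma/\alpha+\gamma La_s\big].
\end{aligned}\tag{15}
$$

*Proof.* Drop the index $s$ from $Y,Z,G,b$. Put $m=\pi(s)$ and $W=Y-V$, and let primes refer to $\pi'$ in (14). By Lemma 4,

$$\|Z-Z'\|_2\le S,\qquad \|Y-Y'\|_2\le2S,\qquad\|V-V'\|_2\le2S.$$

Call a quantity *negligible* if its absolute value is at most a constant times the bracket in (15). By Lemma 5, $Ld_s$ and $\gamma^{-1}\mathbb E\|Y_{s+1}-Y_s\|^2$ are negligible. So is $LS^2$.

*Step 1: move to points independent of $m$.* Apply (8) with endpoints $Y+Z'$ and $V+Z'$. Then use convexity at $Y'+Z'$ and smoothness at $V'+Z'$:

$$
\begin{aligned}
\mathbb E\langle G,W\rangle\ge{}&\mathbb E[\psi_m(Y+Z')-\psi_m(V+Z')]-L(d_s+S^2)\\
\ge{}&\mathbb E[\psi_m(Y'+Z')-\psi_m(V'+Z')]+\mathbb E\langle\nabla\psi_m(Y'+Z'),Y-Y'\rangle\\
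&-\mathbb E\langle\nabla\psi_m(V'+Z'),V-V'\rangle-L(d_s+3S^2).
\end{aligned}\tag{16}
$$

*Step 2: the function values.* Let $J(U)=\mathbb E[q(U)+h(U+Z)]$. By (14), the first expectation in the final expression equals

$$\mathbb E[F(Y+Z)-F(V+Z)]=J(Y)-J(V)+\mathbb E\langle HZ,W\rangle.$$

Here $J(Y)=\Phi_s$. Apply (10) to $h$, with base point $V$ if $V$ is deterministic and $X_j$ if $V=Y_j$. With Lemma 3 this gives $J(V)\le(1+\alpha)\Psi+8\Gamma/\alpha$. The same bound with $\alpha=1$ gives $J(V)\lesssim\Psi+\Gamma$.

*Step 3: the gradients.* For $U\in\{Y,V\}$, (9), (14) and $h\ge0$ give

$$
\mathbb E\|\nabla\psi_m(U'+Z')-\nabla\psi_m(Z')\|^2\le4L\,\mathbb E\big[\tfrac12q(U)+h(U+Z)+h(Z)\big]\lesssim L(\Phi_s+\Psi+\Gamma).
$$

Replacing both gradients in (16) by $\nabla\psi_m(Z')$ therefore costs $O\big(\sqrt{(\Phi_s+\Psi+\Gamma)\Gamma}\big)$, which is negligible. The two inner products become $\mathbb E\langle\nabla\psi_m(Z'),W-W'\rangle$.

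*Step 4: identify $\delta_s$.* In Case I, write $\nabla\psi_m(Z')=N^s(\pi',m)+\nabla F(Z')$. The pair $(\pi,\pi')$ is exchangeable, so

$$\mathbb E\langle\nabla F(Z'),W-W'\rangle=\tfrac12\mathbb E\langle\nabla F(Z')-\nabla F(Z),W-W'\rangle=O(LS^2).$$

Also $\mathbb E\langle N^s(\pi',m),W'\rangle=0$ by (14). What remains is $\mathbb E\langle N^s(\pi',m),W\rangle$.

In Case II, $\nabla\psi_m(Z')=0$. The update contributes instead $\mathbb E\langle b,W\rangle=\mathbb E\langle N^s(\pi',m),W\rangle$, which is the same expression.

Both $W$ and $N^s$ depend on the permutation only through positions below $s$. So for each $p\ge s$, the substitution $\pi\mapsto\pi\circ(s\,p)$ turns this expression into $\mathbb E\langle N^s(\pi\circ(p\,i),\pi(p)),W\rangle$. Averaging over $p$ gives $\mathbb E\langle\delta_s,W\rangle$.

In both cases we have shown, up to a negligible term, that

$$\gamma^{-1}\mathbb E\langle Y_s-Y_{s+1},W\rangle\ge\Phi_s-\Psi+\mathbb E\langle\delta_s,W\rangle.$$

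Expanding $\|Y_{s+1}-V\|^2$ proves (15). ∎

**Lemma 8.** *For every $s<M$,*

$$
\mathbb E\|w^+\|^2\le\|w\|^2-\tilde\eta\Phi+C\tilde\eta\mathcal E, \tag{17}
$$

$$
\mathbb E\|w^+\|^2\le\mathbb E\|Y_s\|^2+C\tilde\eta(\Phi+\mathcal E). \tag{18}
$$

*Proof.* Let $v=\max_{s\le M}\operatorname{Var}Y_s$ and $\mathcal R=\tilde\eta(\alpha\Phi+\Gamma/\alpha)$. By Lemmas 3 and 6, both $\gamma^2L\sum_{s<M}a_s$ and $\Delta_0^2$ are $O(\mathcal R)$.

First take $V=\mathbb EY_s=\mathbb EX_s$ in (15). Jensen's inequality gives $\Psi\le\Phi_s$, and the left side is at least $\operatorname{Var}Y_{s+1}$. Summing gives $v\le C\mathcal R+2\Delta_0\sqrt v$, so $v\lesssim\mathcal R$.

Next take $V=0$. Since $\mathbb E\delta_t=0$, we have $|\mathbb E\langle\delta_t,Y_t\rangle|\le\|\delta_t\|_2\sqrt v$. Hence

$$
\mathbb E\|Y_M\|^2\le\mathbb E\|Y_s\|^2-2\gamma\sum_{t=s}^{M-1}\Phi_t+C\mathcal R .
$$

Moreover, $\mathbb Ew^+=\mathbb EY_M$ and $\operatorname{Var}w^+\le2v+2\mathbb E\|\bar Z_M\|^2$. Thus $\mathbb E\|w^+\|^2$ obeys the same bound with an additional $C\tilde\eta\mathcal E$.

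Choose $\alpha$ to be a small absolute constant, and then $c$ small enough. Lemma 5 gives $C\mathcal R\le\tilde\eta\Phi+C'\tilde\eta\mathcal E$. Taking $s=0$ proves (17), and dropping the negative sum proves (18). ∎

**Lemma 9.** *We have $\frac1M\sum_{s<M}\mathbb EF(\bar X_s)\lesssim\Phi+\mathcal E$. If $\gamma L\ell\le c$, then $\mathbb EF(w^+)\lesssim\ell^3(\Phi+\mathcal E)$.*

*Proof.* By convexity, $\mathbb EF(\bar X_s)\le2\Phi_s+\mathbb E\|\bar Z_s\|_H^2$. With Lemma 3, this proves the first claim and reduces the second to a bound on $\Phi_M$.

Fix $j=M-n$ with $1\le n\le M$. Put

$$A_n=\frac1n\sum_{s=j}^{M-1}\Phi_s,\qquad U_j=\max_{j\le s\le M}\mathbb E\|Y_s-Y_j\|^2.$$

Sum (15) with $V=Y_j$ and $C\alpha\le1$, and discard the terms in $\Phi_s$, whose coefficients are negative. This gives $U_j\lesssim\gamma n(\Phi_j+\ell\Gamma/\alpha)+\Delta_j\sqrt{U_j}$. By Lemma 6,

$$
U_j\lesssim\gamma n(\Phi_j+\ell\Gamma/\alpha),\qquad
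\Delta_j\sqrt{U_j}\le\alpha U_j+\Delta_j^2/\alpha\lesssim\gamma n(\alpha\Phi_j+\ell\Gamma/\alpha). \tag{19}
$$

Sum (15) again from $j$ to $M-1$, now keeping those terms. For a sufficiently large absolute constant $C_1$,

$$A_n\le\Phi_j+C_1\alpha(A_n+\Phi_j)+C_1\ell\Gamma/\alpha.$$

Take $\alpha=1/(4C_1\ell)$, which is at least $\gamma L$ for small $c$. Then $\Phi_j\ge(1-\frac1{2\ell})A_n-C\ell^2\Gamma$. For $n\ge2$ we have $(n-1)A_{n-1}=nA_n-\Phi_j$, so

$$
A_{n-1}\le\Big(1+\frac1{2\ell(n-1)}\Big)A_n+\frac{C\ell^2\Gamma}{n-1}.
$$

Let $n_0=\min\{M,\lceil1/(\gamma L)\rceil\}$. Then $\sum_{n=n_0}^{M-1}1/n\le2\ell$. Iterating from $A_M=\Phi$ gives $A_{n_0}\lesssim\Phi+\ell^3\Gamma$.

Choose $j\in[M-n_0,M-1]$ with $\Phi_j\le A_{n_0}$. Since $\gamma Ln_0\le2$, inequalities (10), (19) and Lemma 3 give

$$\Phi_M\lesssim\Phi_j+LU_j+\Gamma\lesssim\Phi+\ell^3\Gamma.$$

Lemma 5 completes the proof. ∎

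#### C.1.3 Proof of the strongly convex case of Theorem 1

We claim that, for an absolute constant $c'>0$,

$$
\mathbb E\|w^+\|^2\le e^{-c'\mu\tilde\eta}\|w\|^2+C\tilde\eta\mathcal E. \tag{20}
$$

Suppose first that $\mu\tilde\eta\le2$. By (10) and Lemma 3, $\frac\mu2\mathbb E\|Y_s\|^2\le\mathbb EF(Y_s)\le2\Phi_s+2\mathcal E$. Averaging (18) over $s$ gives $\mu\mathbb E\|w^+\|^2\lesssim\Phi+\mathcal E$. Inserting this lower bound on $\Phi$ into (17) proves (20).

Now suppose that $\mu\tilde\eta>2$. Run the round also from $0$, with the same permutation and samples, and call its result $u^+$. By (17), $\mathbb E\|u^+\|^2\lesssim\tilde\eta\mathcal E$. By (13) and strong convexity,

$$\mathbb E\|w^+-u^+\|^2\le e^{-\mu\tilde\eta}\|w\|^2+2\Theta.$$

Since $\Theta\le\mathcal E/L\le\tilde\eta\mathcal E$ and $2e^{-\mu\tilde\eta}\le e^{-\mu\tilde\eta/2}$, we again obtain (20).

Iterating (20) gives

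$$
\mathbb E\|w^{(r)}\|^2\le e^{-c'\mu\tilde\eta r}\mathcal A^2+C\min\{r\tilde\eta,\ \tilde\eta+1/\mu\}\,\mathcal E, \tag{21}
$$

which contains the distance bound. Write $\Phi^{(r)}$ for the value of $\Phi$ in round $r$. Summing (17) gives

$$
\frac1{R-r_0}\sum_{r=r_0}^{R-1}\mathbb E\Phi^{(r)}\lesssim\frac{\mathbb E\|w^{(r_0)}\|^2}{\tilde\eta R}+\mathcal E. \tag{22}
$$

Use (21) at $r_0\ge R/3$, followed by Lemma 9 and convexity. This proves (3) for both outputs. ∎

### C.2 General Convex Case

Inequality (17) alone gives (22) and $\mathbb E\|w^{(r_0)}\|^2\le\mathcal A^2+Cr_0\tilde\eta\mathcal E$. Lemma 9 and convexity then give (4) for both outputs. ∎

### C.3 Nonconvex Case

Here $L\tilde\eta\le c$. We now center the gradients at $w$. Put

$$g=\nabla F(w),\qquad g_m=\nabla F_m(w)-g,\qquad \phi_m(x)=\nabla F_m(x)-\nabla F_m(w),\qquad\phi=\tfrac1M\textstyle\sum_m\phi_m.$$

Let $G_s=\frac1K\sum_{k<K}\phi_{\pi(s)}(x_{s,k})$, and set

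$$
\nu_w^2=\nu^2+\beta^2\|g\|^2,\qquad D^2=\tilde\eta^2(\|g\|^2+\nu_w^2/M),\qquad S=D/\sqrt M+\sqrt\Theta .
$$

**Drift.** By Lemma 1, every local iterate satisfies

$$\|x_{s,k}-w\|_2\le CD+L\tilde\eta\max_{s',k'}\|x_{s',k'}-w\|_2.$$

Therefore

$$
\|x_{s,k}-w\|_2\lesssim D,\qquad\|x_{s,k}-X_s\|_2\le\gamma(\|g\|+\nu_w+CLD)\lesssim D/\sqrt M. \tag{23}
$$

**Stability.** A transposition of positions changes at most two stages of a chain. By (23), each adds $O(D/\sqrt M)$ to the $\|\cdot\|_2$ distance between the two runs. In every other step the client and the fresh sample agree. The mean squared distance is then multiplied by at most $1+4\eta L$ and increased by at most $\eta^2\tau^2$. So a transposition changes every $X^n_s$ by $O(S)$ in $\|\cdot\|_2$.

**Cancellation.** Fix $s$, and let $U_p=X_s^{p-s}$ be the model received by client $\pi(p)$. Apply Lemma 2 with $P=\mathbb Z_M$ and $N_p(\pi,m)=\phi_m(U_p)-\phi(U_p)$. This gives $\|\delta\|_2\lesssim LS$. By stability, $\delta$ is within $O(LS)$ of $\frac1M\sum_pN_p(\pi,\pi(p))$. Together with (23), the chain average $\bar G_s$ satisfies

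$$
\Big\|\bar G_s-\frac1M\sum_n\phi(X^n_s)\Big\|_2\lesssim LS .
$$

Let $H$ be any matrix determined by $w$ with $\|H\|\le2L$. Put

$$\varrho=\max_s\|\phi(X_s)-H(X_s-w)\|_2,\qquad \mathcal G=\max_s\|\bar G_s\|_2.$$

Then $\|\bar G_s\|_2\lesssim L\|\bar X_s-w\|_2+\varrho+LS$. The $g_m$ cancel across chains, so $\bar X_s-w=-\gamma\sum_{j<s}(g+\bar\varepsilon_j+\bar G_j)$. Hence, for small $c$,

$$
\|\bar X_s-w\|_2\le\tilde\eta\Big(\|g\|+\frac\sigma{M\sqrt K}+\mathcal G\Big),\qquad
\mathcal G\lesssim L\tilde\eta\Big(\|g\|+\frac\sigma{M\sqrt K}\Big)+\varrho+LS .
$$

**Descent.** By smoothness,

$$
\begin{aligned}
\mathbb EF(w^+)-F(w)&\le-\tilde\eta\|g\|^2+\tilde\eta\|g\|\mathcal G+\tfrac32L\tilde\eta^2\Big(\|g\|^2+\frac{\sigma^2}{M^2K}+\mathcal G^2\Big)\\
&\le-\frac{\tilde\eta}3\|g\|^2+C\tilde\eta\Big(\frac{L\tilde\eta\sigma^2}{M^2K}+\varrho^2+\frac{L^2D^2}M+L^2\Theta\Big).
\end{aligned}\tag{24}
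$$

Take $H=\nabla^2q$. Then $\varrho^2+L^2D^2/M\lesssim\Lambda^2D^2\le\Lambda^2\tilde\eta^2\nu^2/M+c^2\|g\|^2$. So

$$
\mathbb EF(w^+)\le F(w)-\tfrac14\tilde\eta\|g\|^2+C\tilde\eta\mathcal E', \tag{25}
$$

and summing over rounds proves (5).

For (6), take $H=\nabla^2F(w)$. By Burkholder's inequality, a sum of $t$ noise vectors has fourth moment $O(t^2\sigma^4)$. With the last part of Lemma 1, the drift argument then gives $\mathbb E\|X_s-w\|^4\lesssim D^4$. Consequently,

$$
\varrho\lesssim\min\{LD,QD^2\}\lesssim L\tilde\eta(1+\beta/\sqrt M)\|g\|+Q\tilde\eta^2\nu^2/M .
$$

Also $L^2D^2/M\le L^2\tilde\eta^2\nu^2/M^2+c^2\|g\|^2$. Substituting into (24) proves (25) with the replacement (6). ∎

**Remark.** Suppose that $F$ is $\mu$-strongly convex with a Lipschitz Hessian, and that $\sigma=\tau=0$. Assumption 3 holds with $\beta^2=2L^2/\mu^2$ and $\zeta^2=\frac2M\sum_m\|\nabla F_m(w^*)\|^2$. Inequality (25) gives

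$$\mathbb EF(w^{(R)})-F^*\le e^{-\mu\tilde\eta R/2}\mathcal B+C\mathcal E'/\mu.$$

Whenever $\tilde\eta=4\log(MR)/(\mu R)$ is admissible, (6) makes this $\tilde O((MR)^{-2})$ for fixed problem constants. The single-chain term $M^{-1}R^{-3}$ of [13, 14] is absent.

## D Proof of Theorem 2

We give three instances, each with $w^*=0$ and $\tau=0$, and take the worst. Let $\chi_m=1$ for $\lfloor M/2\rfloor$ clients, $\chi_m=-1$ for as many others, and $\chi_m=0$ for the remaining client if $M$ is odd.

**Instance 1.** Let $F_m(x)=\lambda x^2/2$ with $\lambda=\min\{L,1/(2\tilde\eta R)\}$. Use noise $\pm\sigma$ with fair signs, and start at $\mathcal A$.

A product of at most $MKR$ factors $1-\eta\lambda$ is at least $1/2$. So the output has mean at least $\mathcal A/2$. Each of the $MKr_0$ chain-averaged noise terms from the first $r_0$ rounds has variance $\sigma^2/M$ and enters with a coefficient of size at least $\eta/2$. The error is therefore

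$$\gtrsim\lambda\Big(\mathcal A^2+\frac{\tilde\eta^2R\sigma^2}{M^2K}\Big).$$

If $\Lambda\tilde\eta R<1$, then $\lambda\ge\Lambda/2$ and we are done. From now on $\Lambda\tilde\eta R\ge1$. Then $\lambda=1/(2\tilde\eta R)$, which gives $\mathcal A^2/(\tilde\eta R)$ and the first term of $\mathcal E$.

**Instance 2.** On $\mathbb R^2$, without noise, let

$$F_m(x)=\tfrac L2\chi_m^2(x_1\cos\theta+\chi_mx_2\sin\theta)^2,\qquad\sin\theta=\frac1{2\sqrt{MR}},\qquad 0<\theta<\frac\pi4,$$

and start at $(0,\mathcal A)$. A stage moves a point part of the way to its projection on a boundary line of the cone $|x_1|\le x_2\tan\theta$. The cone is convex and has opening less than $\pi/2$, so stages and averages preserve it.

Within the cone, a stage multiplies $x_2$ by at least $1-2\sin^2\theta$. Thus $x_2\ge\mathcal A/2$ throughout. Since $F(x)\ge\frac L4x_2^2\sin^2\theta$, the error is $\gtrsim L\mathcal A^2/(MR)$.

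**Instance 3.** Let $\lambda=\frac12\min\{\Lambda,1/\tilde\eta\}$ and

$$F_m(x)=\tfrac\lambda2x^2+\tfrac\lambda2\min\{x,0\}^2+\zeta\chi_mx.$$

Use noise $\pm\sigma$ with fair signs, and start at $0$. The function $F$ is $2\lambda$-smooth, so we may take $q=0$. Its derivative is $F'(x)=\frac{3\lambda}2x-\frac\lambda2|x|$.

Index the local steps of one chain in a round by $t<T=MK$. Then

$$x_t=w-W_t-\eta\sum_{t'<t}F'(x_{t'}),$$

where $W_t$ collects the linear terms and the noise. It is symmetric and independent of $w$, so $\mathbb E|w-W_t|\ge\mathbb E|W_t|$. Let $W=W_t$ for a uniform $t$, and let $a=\frac1T\sum_{t<T}\mathbb E|x_t|$. Then $a\ge\mathbb E|W|-2\lambda\tilde\eta a$, so $a\ge\frac12\mathbb E|W|$.

Let $f_j(t)\in[0,1]$ be the completed fraction of stage $j$ at time $t$. The heterogeneity part of $W_t$ is $\gamma\zeta\sum_jf_j(t)\chi_{\pi(j)}$. By Lemma 1, its second moment is at least

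$$\frac{\gamma^2\zeta^2}M\sum_{i<j}(f_i(t)-f_j(t))^2.$$

The time average of $f_i-f_j$ is $(j-i)/M$. Jensen's inequality therefore gives

$$
\mathbb EW^2\ge\gamma^2\zeta^2\frac{M^2-1}{12M}+\eta^2\sigma^2\frac{T-1}2\ge\frac{\gamma^2M\nu^2}{16}.
$$

The heterogeneity part is a convex combination of two consecutive partial sums. So Lemma 1 and the fourth moment of a sum of independent signs give $\mathbb EW^4\lesssim(\gamma^2M\nu^2)^2$. By Hölder's inequality, $(\mathbb EW^2)^3\le(\mathbb E|W|)^2\,\mathbb EW^4$. Hence in every round $a\ge a_*:=c_1\gamma\nu\sqrt M$, for an absolute constant $c_1>0$.

The means satisfy

$$\mathbb Ex_{t+1}=(1-\tfrac32\eta\lambda)\mathbb Ex_t+\tfrac12\eta\lambda\,\mathbb E|x_t|.$$

Aggregation preserves them, so they stay nonnegative. Since $(1-\frac32\eta\lambda)^T\ge1-\frac32\lambda\tilde\eta\ge\frac14$, we obtain $\mathbb Ex_t\ge\frac14\mathbb Ew^{(r)}$ throughout round $r$, and

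$$
\mathbb Ew^{(r+1)}\ge(1-\tfrac32\lambda\tilde\eta)\mathbb Ew^{(r)}+\tfrac18\lambda\tilde\eta a_* .
$$

Because $\lambda\tilde\eta r_0\ge1/6$, every iterate from round $r_0$ onward has mean $\gtrsim a_*$. So does the output. Finally, $F(x)\ge\lambda x^2/2$, and the error is

$$
\gtrsim\lambda\gamma^2M\nu^2=\tfrac12\min\{1,\Lambda\tilde\eta\}\frac{\tilde\eta\nu^2}M .
$$

This is the remaining term of $\mathcal E$. ∎

## E Limitation

The analysis requires full participation and a fresh random ring in each round. Tightness is proved for the general convex case with $\tau=0$. We do not claim it for the $\tau$ term, the factor $\ell^3$, or the strongly convex and non-convex bounds. In the non-convex case, the heterogeneity term improves only when $\Lambda<L$ or the Hessian is Lipschitz. Our lower bound concerns constant-step SPFL and does not apply to methods with acceleration or control variates. Comparisons with SFL and RR are per round, and an SPFL round uses $M$ times as many gradients as an SFL round.
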